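# Exact Viscosity Thresholds Separate the Synchronal and Cyclic Algorithms for Affine Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronal and cyclic algorithms solve a variational inequality for $\mu B-\gamma V$ over the common fixed points of $N$ nonexpansive mappings. They are known to converge under one and the same bound on $\gamma$. For affine $B$ and $V$ we determine, except for its endpoint, the range of $\gamma$ in which each algorithm converges for all admissible mappings and parameters. The two ranges can differ. If $B$ has condition number $\kappa$ and $q=(\kappa+1)/(2\sqrt\kappa)$, the synchronal range can be $q$ times as long as the cyclic range, already for $N=2$, and it is never more than $\sqrt{1+q^2}$ times as long. For affine $B$ and any Lipschitzian $V$, we find within a factor of two the range in which the cyclic algorithm converges for every $N$. Planar examples show that the comparison is asymptotically sharp.

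## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension at least two, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. The mapping $V:H\to H$ is $l$-Lipschitzian. The mapping $B:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, that is, $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$ with $\eta>0$. We write $\kappa=k/\eta$. The mappings $S,T_1,\dots,T_N:C\to C$ are nonexpansive, and $\Omega=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Given $\mu,\gamma>0$, the hierarchical variational inequality asks for $x^*\in\Omega$ with
$$\langle(\mu B-\gamma V)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega.\tag{1}$$

Methods for (1) descend from the work of Halpern [2] and Wittmann [3], which Bauschke [4] extended to finite families. Moudafi [5] introduced the viscosity term and Yamada [6] the steepest descent term. Marino and Xu [7] and Tian [8] combined the two. In 2011, Ceng, Ansari and Yao [9] allowed a Lipschitzian viscosity term, and Tian and Di [10] gave synchronal and cyclic versions.

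The paper [1] then studied the following schemes, in which $y_n=\beta_nSx_n+(1-\beta_n)x_n$. The *synchronal algorithm* is
$$x_{n+1}=P_C\big(\alpha_n\gamma Vx_n+(I-\mu\alpha_nB)Ty_n\big),\qquad T=\sum_{i=1}^N\omega_iT_i,\tag{2}$$
with positive weights of sum one. The *cyclic algorithm* is
$$x_{n+1}=P_C\big(\alpha_n\gamma Vx_n+(I-\mu\alpha_nB)T_{[n]}y_n\big),\tag{3}$$
where $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$. For (3) one assumes Bauschke's condition
$$\operatorname{Fix}(T_{[i+N]}\cdots T_{[i+1]})=\Omega,\qquad i=1,\dots,N.\tag{4}$$
The parameters satisfy:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\beta_n\in[0,1)$ and $\beta_n/\alpha_n\to0$;
- (C3) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

Fix $B,V,\mu$ and $N$. We call $\gamma$ *safe* for an algorithm if, for every choice of the remaining data as above and every $x_1\in C$, problem (1) has a unique solution and $\{x_n\}$ converges strongly to it.

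**Theorem 1** (see [1, Theorems 8 and 11]). *If $0<\mu<2\eta/k^2$ and $\gamma l<\mu(\eta-\mu k^2/2)$, then $\gamma$ is safe for both algorithms.*

The convergence theorems known to us for these schemes with general nonexpansive mappings all stay within the contraction regime $\gamma l\le\mu\eta$. This includes [9], Suzuki's extension to Meir–Keeler contractions [11], and the recent analysis [12]. Yet (1) is well posed whenever $\mu B-\gamma V$ is strongly monotone, which can happen for every $\gamma$. Yamada's method needs no more than this of the operator, because it evaluates all of it at one point. In (2) and (3), $V$ and $B$ are evaluated at different points.

This leads us to ask how far the range in Theorem 1 can be enlarged. We prove the following.

1. For affine $B$ and $V$ there are numbers $w_N$, defined in (5), such that the synchronal threshold is $\mu/w_1$ and the cyclic threshold is $\mu/w_N$. Smaller values of $\gamma$ are safe. For each larger value we construct a problem on $C=H$ with $\|x_n\|\to\infty$ (Theorems 8 and 10). We make no claim at the threshold itself.
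2. These numbers satisfy $w_1\le w_N\le\sqrt{1+q^2}\,w_1$, where $q=(\kappa+1)/(2\sqrt\kappa)$, and $w_2=qw_1>0$ occurs for every $\kappa$. Also $w_N\ge(1-1/N)\sup_Mw_M$, so an unbounded loss occurs only in passing from one mapping to two (Theorem 11 and Example 14).
3. For affine $B$ and any Lipschitzian $V$, the range that is safe for (3) with every $N$ is determined within a factor of two by a Lipschitz constant of $V$ relative to $B$ (Theorem 12).

Some ideas are borrowed. Correcting a Lyapunov function by a term of order $\alpha_n$ is standard in stochastic approximation [13]. The passage from quadratic forms on sequences to numerical radii by Fourier transform is classical. Using a Hermitian and a bilinear form together to describe real operators is familiar from real stability radii [14].

## 2. Preliminaries

**Lemma 2** (see [15, 16]).

*(i) If $G:C\to C$ is nonexpansive, $v_n\in C$, $v_n\rightharpoonup v$ and $v_n-Gv_n\to0$, then $Gv=v$.*

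*(ii) The mapping $T$ in (2) is nonexpansive, and $\operatorname{Fix}(T)=\Omega$.*

*(iii) If $\mu B-\gamma V$ is strongly monotone, then (1) has a unique solution.*

*(iv) If $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+d_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\sum|d_n|<\infty$, then $s_n\to0$.*

The next estimate comes from nonlinear ergodic theory [17].

**Lemma 3.** *Let $G:C\to C$ be nonexpansive, $Gp=p$, $x\in C$ and $y=\frac1m\sum_{s=0}^{m-1}G^sx$. Then $\|y-Gy\|\le2\|x-p\|/\sqrt m$.*

*Proof.* We have
$$m\|y-Gy\|^2=\sum_{s=0}^{m-1}\big(\|G^sx-Gy\|^2-\|G^sx-y\|^2\big).$$
Since $\|G^{s+1}x-Gy\|\le\|G^sx-y\|$, the sum is at most $\|x-Gy\|^2\le4\|x-p\|^2$. ∎

When $B$ or $V$ is affine, its linear part is denoted by $B_0$ or $V_0$. Put $\|u\|_B^2=\langle B_0u,u\rangle$. This defines a Hilbert norm with $\eta\|u\|^2\le\|u\|_B^2\le k\|u\|^2$.

On the complexification $H_{\mathbb C}$ we use the Hermitian product $\langle z,z'\rangle$, linear in $z$, and the bilinear product $z\cdot z'=\langle z,\overline{z'}\rangle$. For $z=x+\mathrm iy$ we set $\|z\|_B^2=\|x\|_B^2+\|y\|_B^2$. We call $z$ *isotropic* if $z\cdot z=0$, that is, if $x\perp y$ and $\|x\|=\|y\|$.

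An *$N$-chain* is a sequence of nonzero vectors $z_0,\dots,z_N\in H_{\mathbb C}$ such that
$$\|z_i\|=\|z_0\|,\qquad z_i\cdot z_i=z_0\cdot z_0,\qquad z_N=\lambda z_0\ \text{ for some }|\lambda|=1.$$
For affine $B$ and $V$, define
$$w_N=\sup_{N\text{-chains}}\frac{\sum_{i=1}^N\operatorname{Re}\langle V_0z_{i-1},z_i\rangle}{\sum_{i=1}^N\|z_i\|_B^2}.\tag{5}$$
Clearly $w_N\le l/\eta$. Chains $z_i=\pm u$ with suitable signs show that $w_N\ge0$. We read $\mu/0$ as $\infty$, and we write
$$Q(z,z')=\gamma\operatorname{Re}\langle V_0z,z'\rangle-\mu\|z'\|_B^2.$$

**Lemma 4.** *(i) The supremum (5) may be restricted to real chains and to isotropic chains in which $\lambda\neq\pm1$ is a root of unity.*

*(ii) Let $B$ be affine and let $E\subset H$ be a two-dimensional subspace. Choose an orthonormal basis $e,f$ of $E$ with $\|se+tf\|_B^2=b_1s^2+b_2t^2$, so that $b_1,b_2\in[\eta,k]$. Every alternating bilinear form $\psi$ on $E$ satisfies*
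$$|\psi(u,v)|\le\frac{|\psi(e,f)|}{\sqrt{b_1b_2}}\,\|u\|_B\|v\|_B.$$
*Equality holds for the pair $u_\pm=\pm\sqrt{b_2}\,e+\sqrt{b_1}\,f$, which has $\|u_+\|=\|u_-\|$ and $\|u_+\|_B=\|u_-\|_B$.*

*Proof.* (i) Every chain has $\lambda^2z_0\cdot z_0=z_0\cdot z_0$. If $\lambda\ne\pm1$, the chain is therefore isotropic, and we may replace $z_N$ by $\lambda'z_0$ for a nearby root of unity $\lambda'$.

If $\lambda=\pm1$, multiply the chain by a unimodular scalar so that $z_i\cdot z_i\ge0$. Then $\|\operatorname{Re}z_i\|$ and $\|\operatorname{Im}z_i\|$ do not depend on $i$. The numerator and denominator in (5) split into those of two real chains, or of one if the imaginary parts vanish. One of these has at least the same ratio.

(ii) We have $\psi(u,v)=\psi(e,f)\det(u,v)$. Apply Hadamard's inequality in the coordinates $(\sqrt{b_1}s,\sqrt{b_2}t)$, in which $u_+$ and $u_-$ are orthogonal. ∎

We next consider unperturbed orbits. Fix $p\in\Omega$ and $L=mN$. For $x\in C$ put $X_0=x$, $X_j=T_{[j]}X_{j-1}$ and $u_j=X_j-p$, and define
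$$\Phi_i(x)=m\sum_{s=0}^{m-1}\|u_{sN+i}\|^2+\frac12\sum_{s,t=0}^{m-1}\|u_{sN+i}-u_{tN+i}\|^2.$$
Write $\Phi=\Phi_0$ and $D(x)=\Phi(x)-\Phi(X_L)=\Phi_0(x)-\Phi_L(x)$. Every summand of $\Phi_i$ is nonincreasing in $i$, because the same mapping $T_{[i+1]}$ is applied to all the points involved. Hence
$$D(x)\ge\Phi_0(x)-\Phi_N(x),\qquad\sum_{j=1}^L\|u_j\|^2\ge L\|u_L\|^2\ge L\|u_0\|^2-ND(x).\tag{6}$$
Nonexpansiveness also gives $\Phi(p)=0$ and
$$|\Phi(x)-\Phi(x')|\le3m^2\big(\|x-p\|+\|x'-p\|\big)\|x-x'\|.\tag{7}$$

**Lemma 5.** *Assume (4) and (C1)–(C3), and let $p$ solve (1). Suppose there are $c,K>0$ such that, for all large $m$ and all $x\in C$,*
$$\sum_{j=1}^L\big\langle\gamma(VX_{j-1}-Vp)-\mu(BX_j-Bp),u_j\big\rangle\le-cL\|x-p\|^2+KD(x).\tag{8}$$
*Then the sequence (3) converges strongly to $p$.*

*Proof.* Put $A=\mu B-\gamma V$ and fix $\delta>0$.

*Step 1.* We claim that, for all large $m$,
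$$-\sum_{j=1}^L\langle Ap,u_j\rangle\le L\Big(\delta+\frac c2\|x-p\|^2\Big),\qquad\forall x\in C.\tag{9}$$
This is clear if $\|x-p\|\ge R:=2\|Ap\|/c$. For $\|x-p\|\le R$ and $1\le i\le N$, consider the mean $Y_i=\frac1m\sum_{s=0}^{m-1}X_{sN+i}$. By Lemma 3, the mapping $T_{[i+N]}\cdots T_{[i+1]}$ moves $Y_i$ by at most $2R/\sqrt m$.

Let $m\to\infty$, with $x$ varying arbitrarily in this ball. The means are bounded, and their weak cluster points lie in $\Omega$ by Lemma 2(i) and (4). Since $p$ solves (1), it follows that $\langle Ap,Y_i-p\rangle\ge-\delta$ for large $m$, uniformly in $x$. Summing over $i$ gives (9).

*Step 2.* Fix $m$ for which (8) and (9) hold. For $n\equiv1\pmod L$, put $r=\|x_n-p\|$, $M=1+r$ and
$$a=\sum_{j=0}^{L-1}\alpha_{n+j},\qquad b=\sum_{j=0}^{L-1}\beta_{n+j},\qquad v=\sum_{j=0}^{L-1}|\alpha_{n+j+1}-\alpha_{n+j}|.$$
Along these $n$ we have $a\to0$, $b=o(a)$, $\sum a=\infty$ and $\sum v<\infty$. The implied constants below do not depend on $n$.

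Let $X_j$ be the orbit of $x=x_n$, and put $t_j=T_{[j]}y_{n+j-1}\in C$. All the mappings are Lipschitzian, so induction on $j\le L$ gives
$$\|x_{n+j}-X_j\|+\|t_j-X_j\|=O(aM).\tag{10}$$
Also $\|t_j-p\|^2\le\|x_{n+j-1}-p\|^2+O(bM^2)$. Using the nonexpansiveness of $P_C$ and expanding the square, we get
$$\|x_{n+j}-p\|^2\le\|x_{n+j-1}-p\|^2+2\alpha_n\langle\gamma VX_{j-1}-\mu BX_j,u_j\rangle+O\big((a^2+b+v)M^2\big).$$
Sum over $j$, and use (8), (9) and $L\alpha_n=a+O(v)$. This yields
$$\|x_{n+L}-p\|^2\le(1-ca)r^2+2\delta a+2K\alpha_nD(x_n)+O\big((a^2+b+v)M^2\big).$$
By (7) and (10),
$$\alpha_n\Phi(X_L)=\alpha_{n+L}\Phi(x_{n+L})+O\big((a^2+v)M^2\big).$$
Define $\Lambda_n=\|x_n-p\|^2+2K\alpha_n\Phi(x_n)$. Then $r^2\le\Lambda_n\le(1+O(a))r^2$, and so, for some constant $K'$,
$$\Lambda_{n+L}\le(1-ca)\Lambda_n+2\delta a+K'(a^2+b+v)(1+\Lambda_n).$$

*Step 3.* For large $n$ we have $ca<1$ and
$$\Lambda_{n+L}\le(1-ca/2)\Lambda_n+3\delta a+K'v(1+\Lambda_n).$$
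Thus $1+\max\{\Lambda_n,6\delta/c\}$ grows by at most the factor $1+K'v$ over each block, and so it is bounded. Lemma 2(iv), applied to $(\Lambda_n-6\delta/c)_+$, gives $\limsup\Lambda_n\le6\delta/c$ along $n\equiv1\pmod L$. By (10), $\limsup\|x_n-p\|^2\le6\delta/c$ along all $n$. Since $c$ does not depend on $\delta$, the lemma follows. ∎

The next lemma shows that chains control the orbits of all nonexpansive mappings, linear or not.

**Lemma 6.** *Let $B$ and $V$ be affine with $\gamma w_N<\mu$. Then $\mu B-\gamma V$ is strongly monotone, and there are $c,K>0$ such that (8) holds for all $p\in\Omega$, all large $m$ and all $x\in C$.*

*Proof.* Put $4c=(\mu-\gamma w_N)\eta$. Every $N$-chain satisfies
$$\sum_{i=1}^NQ(z_{i-1},z_i)\le-4c\sum_{i=1}^N\|z_i\|^2.\tag{11}$$
Constant real chains give the strong monotonicity.

*Step 1.* Let $\Delta(z,z')=\big|\|z\|^2-\|z'\|^2\big|+|z\cdot z-z'\cdot z'|$. We claim that there is $K_0>0$ such that, for arbitrary $z_0,\dots,z_N\in H_{\mathbb C}$ and $|\lambda|=1$,
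$$\sum_{i=1}^N\big(Q(z_{i-1},z_i)+3c\|z_i\|^2\big)\le K_0\Big(\|z_N-\lambda z_0\|^2+\sum_{i=1}^N\Delta(z_{i-1},z_i)\Big).\tag{12}$$

Otherwise, for each integer $\nu\ge1$ there is a violation $(z^\nu,\lambda_\nu)$ with $K_0=\nu$. By homogeneity, assume $\sum_{i=0}^N\|z^\nu_i\|^2=1$. The left side of (12) is then positive and bounded, so the bracket on the right tends to zero.

The real and imaginary parts of the $z_i^\nu$ span a space of dimension $d\le2N+2$, and we may assume that $d$ is constant. Write $z_i^\nu=J_\nu\zeta_i^\nu$, where $\zeta_i^\nu\in\mathbb C^d$ and $J_\nu$ is the complexification of a linear isometry $\mathbb R^d\to H$. Along a subsequence, $\zeta^\nu\to\zeta$ and $\lambda_\nu\to\lambda$.

Each $J_\nu\zeta$ is an $N$-chain, and $\sum_{i=1}^N\|\zeta_i\|^2=N/(N+1)$. By (11), the left side of (12) is at most $-c/2$ at $J_\nu\zeta$. But it is positive at $z^\nu$, and $z^\nu-J_\nu\zeta\to0$. This contradicts its uniform continuity on bounded sets.

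*Step 2.* Given an orbit, set
$$z_i(\lambda)=\sum_{s=0}^{m-1}\lambda^{-s}u_{sN+i},\qquad0\le i\le N.$$
Then $z_N-\lambda z_0=\lambda^{1-m}u_L-\lambda u_0$ has norm at most $2\|u_0\|$. By polarization and the monotonicity of each summand of $\Phi_i$,
$$\Delta(z_{i-1},z_i)\le2\sum_{s,t}\big|\langle u_{sN+i-1},u_{tN+i-1}\rangle-\langle u_{sN+i},u_{tN+i}\rangle\big|\le2\big(\Phi_{i-1}(x)-\Phi_i(x)\big).$$
Insert these bounds in (12) and average over the unit circle. Parseval's identity and (6) give
$$\sum_{j=1}^LQ(u_{j-1},u_j)\le(-3cL+4K_0)\|u_0\|^2+(2K_0+3cN)D(x).$$
This implies (8) once $L\ge2K_0/c$. ∎

**Lemma 7.** *Let $B$ and $V$ be affine with $\gamma w_N>\mu$. There are nonexpansive $T_1,\dots,T_N$ on $C=H$ satisfying (4) with $\Omega=\{0\}$, an integer $n_0\geq 1$ and a point $x_1$ with the following property. For $\alpha_n=(n+n_0)^{-1/2}$ and $\beta_n=0$, the sequence (3) satisfies $\|x_n\|\to\infty$.*

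*Proof. Step 1.* Choose a chain as in Lemma 4(i) with $\sum_iQ(z_{i-1},z_i)>0$. Let $E_i$ be the real span of $\operatorname{Re}z_i$ and $\operatorname{Im}z_i$, so that $E_N=E_0$. Let $U_i$ be the real linear operator that vanishes on $E_{i-1}^\perp$ and satisfies $U_iz_{i-1}=z_i$. It maps $E_{i-1}$ isometrically onto $E_i$.

Let $m$ be the order of $\lambda$, and put $L=mN$. For $u_0\in E_0$, define $u_j=U_{[j]}u_{j-1}$. Then $u_L=u_0$, $U_{[j]}^*u_j=u_{j-1}$, and
$$\sum_{j=1}^LQ(u_{j-1},u_j)=\sigma\|u_0\|^2,\qquad\sigma=\frac m{\|z_0\|^2}\sum_{i=1}^NQ(z_{i-1},z_i)>0.\tag{13}$$
For a real chain, (13) is immediate. For an isotropic chain, write $u_{sN+i}=\operatorname{Re}(\xi\lambda^sz_i)$ with $\xi\in\mathbb C$. Then (13) follows on expanding, since $\sum_{s=0}^{m-1}\lambda^{2s}=0$ and $\|u_0\|^2=|\xi|^2\|z_0\|^2/2$.

Let $\Pi$ be the projection onto the closed unit ball, and put $T_i=U_i(I-\Pi)$. These mappings are nonexpansive, and $\|T_ix-U_ix\|\le1$. Moreover $\|T_ix\|<\|x\|$ for $x\ne0$. Hence $\Omega=\{0\}$ and (4) holds.

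*Step 2.* Take a small $\varepsilon>0$, and choose $n_0$ with $\alpha_1\le\varepsilon^2$. The implied constants below do not depend on $\varepsilon$, $n_0$ or $n$. For $n\equiv1\pmod L$, put $u_0=P_{E_0}x_n$ and $r_n=\|u_0\|$. We prove by induction that
$$\alpha_nr_n\ge1/\varepsilon,\qquad\|x_n-u_0\|\le\varepsilon r_n.\tag{14}$$
A sufficiently large $x_1\in E_0$ starts the induction.

Assume (14), and put $h_j=x_{n+j}-U_{[j]}x_{n+j-1}$. For $1\le j\le L$ we obtain successively $h_j=O(\alpha_nr_n)$ and $x_{n+j}=u_j+O(\varepsilon r_n)$. Since $\alpha_{n+j}=\alpha_n(1+O(\alpha_n^2))$ and $1\le\varepsilon\alpha_nr_n$, it follows that
$$h_j=\alpha_n(\gamma V_0u_{j-1}-\mu B_0u_j)+O(\varepsilon\alpha_nr_n).$$
Sum the identities $\langle x_{n+j},u_j\rangle=\langle x_{n+j-1},u_{j-1}\rangle+\langle h_j,u_j\rangle$. By (13),
$$r_{n+L}\,r_n\ge\langle x_{n+L},u_0\rangle=r_n^2\big(1+\alpha_n(\sigma+O(\varepsilon))\big).$$
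For small $\varepsilon$ this gives $r_{n+L}\ge(1+\sigma\alpha_n/2)r_n$, and hence $\alpha_{n+L}r_{n+L}\ge\alpha_nr_n$. Also
$$\operatorname{dist}(x_{n+L},E_0)\le\|h_L\|=O(\varepsilon^2r_n)\le\varepsilon r_{n+L}.$$
So (14) persists. The sum of $\alpha_n$ over $n\equiv1\pmod L$ diverges, and therefore $r_n\to\infty$. Finally, $\|x_{n+j}\|\ge(1-O(\varepsilon))r_n$ within each block. ∎

## 3. Synchronal Algorithm

The synchronal threshold depends neither on the number of mappings nor on the weights.

**Theorem 8.** *Let $B$ and $V$ be affine, $\mu>0$ and $N\ge1$. If $\gamma w_1<\mu$, then $\gamma$ is safe for (2). If $\gamma w_1>\mu$, there are data satisfying (C1)–(C3), with $C=H$ and $\Omega=\{0\}$, for which the sequence (2) has $\|x_n\|\to\infty$. Moreover, $w_1$ is the larger of*
$$\sup_{u\in H\setminus\{0\}}\frac{|\langle V_0u,u\rangle|}{\|u\|_B^2}\quad\text{and}\quad\sup_{e,f}\frac{\big|\langle V_0e,e\rangle+\langle V_0f,f\rangle+\mathrm i\big(\langle V_0f,e\rangle-\langle V_0e,f\rangle\big)\big|}{\|e\|_B^2+\|f\|_B^2},\tag{15}$$
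*where $e,f$ runs over the orthonormal pairs in $H$.*

*Proof. Step 1.* By Lemma 2(ii), algorithm (2) is algorithm (3) for the single mapping $T$, with $\operatorname{Fix}(T)=\Omega$. Condition (4) is then automatic. If $\gamma w_1<\mu$, Lemmas 6 and 2(iii) give a unique solution $p$ of (1) for which (8) holds. Lemma 5 gives $x_n\to p$.

*Step 2.* If $\gamma w_1>\mu$, let every $T_i$ be the mapping that Lemma 7 provides for a family of one.

*Step 3.* A real $1$-chain has the form $(u,\pm u)$. An isotropic $1$-chain is a multiple of $(z,\lambda z)$, with $z=e+\mathrm if$ and any $|\lambda|=1$. By Lemma 4(i), maximizing over the sign and over $\lambda$ gives (15). ∎

**Remark 9.** Since $w_1\le l/\eta$, Theorem 8 contains the affine case of [1, Theorem 8], and it needs no upper bound on $\mu$. It also shows that strong monotonicity of $\mu B-\gamma V$ is not sufficient. For example, $B=I$ and $V=-I$ give $w_1=1$.

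## 4. Cyclic Algorithm

For the cyclic algorithm, the threshold can depend on the number of mappings.

**Theorem 10.** *Let $B$ and $V$ be affine, $\mu>0$ and $N\ge1$. If $\gamma w_N<\mu$, then $\gamma$ is safe for (3) with $N$ mappings. If $\gamma w_N>\mu$, there are data satisfying (4) and (C1)–(C3), with $C=H$ and $\Omega=\{0\}$, for which the sequence (3) has $\|x_n\|\to\infty$.*

*Proof.* If $\gamma w_N<\mu$, Lemmas 6 and 2(iii) give a unique solution of (1) satisfying (8), and Lemma 5 applies. The second assertion is Lemma 7. ∎

We now compare the thresholds.

**Theorem 11.** *Let $B$ and $V$ be affine, and put $q=(\kappa+1)/(2\sqrt\kappa)$. For all $M,N\ge1$,*
$$w_1\le w_N\le\sqrt{1+q^2}\;w_1,\qquad w_N\ge\Big(1-\frac1N\Big)w_M.$$

*Proof. Step 1.* A $1$-chain $(z,\lambda z)$ yields the $N$-chain $z_i=\lambda^iz$, which has the same ratio. Thus $w_1\le w_N$.

*Step 2.* Every $N$-chain has an expansion $z_i=\sum_{\zeta^N=\lambda}\zeta^i\hat z_\zeta$ for $0\le i\le N$. By orthogonality,
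$$\sum_{i=1}^N\langle V_0z_{i-1},z_i\rangle=N\sum_\zeta\bar\zeta\,\langle V_0\hat z_\zeta,\hat z_\zeta\rangle,\qquad\sum_{i=1}^N\|z_i\|_B^2=N\sum_\zeta\|\hat z_\zeta\|_B^2.$$
Therefore
$$w_N\le\sup_{z\in H_{\mathbb C}\setminus\{0\}}\frac{|\langle V_0z,z\rangle|}{\|z\|_B^2}.\tag{16}$$

Let $z=x+\mathrm iy$. The first supremum in (15) gives $|\operatorname{Re}\langle V_0z,z\rangle|\le w_1\|z\|_B^2$. For the imaginary part, apply Lemma 4(ii) to a plane containing $x$ and $y$, with $\psi(u,v)=\langle V_0u,v\rangle-\langle V_0v,u\rangle$. The second supremum in (15) gives $|\psi(e,f)|\le w_1(b_1+b_2)$. Hence
$$|\operatorname{Im}\langle V_0z,z\rangle|=|\psi(x,y)|\le\frac{b_1+b_2}{2\sqrt{b_1b_2}}\,w_1\|z\|_B^2\le qw_1\|z\|_B^2.\tag{17}$$
Together with (16), this proves the upper bound.

*Step 3.* Extend an $M$-chain by $z_{j+M}=\lambda z_j$. For each $j$, the sequence $z_j,\dots,z_{j+N-1},\pm z_j$ is an $N$-chain. Choose the sign that makes the last term of its numerator nonnegative. Then
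$$\sum_{i=1}^{N-1}\operatorname{Re}\langle V_0z_{j+i-1},z_{j+i}\rangle\le w_N\sum_{i=0}^{N-1}\|z_{j+i}\|_B^2.$$
Summing over $j=1,\dots,M$ and taking the supremum gives $(N-1)w_M\le Nw_N$. ∎

For affine $B$ and a possibly nonlinear $V$, define
$$l_B=\sup_{x\ne y,\ v\ne0}\frac{\langle Vx-Vy,v\rangle}{\|x-y\|_B\|v\|_B}\le\frac l\eta.$$

**Theorem 12.** *Let $B$ be affine, let $V$ be any Lipschitzian mapping, and let $\mu>0$.*

*(i) If $\gamma l_B<\mu$, then $\gamma$ is safe for both algorithms and every $N$.*

*(ii) If $\gamma l_B>2\mu$, there are $N$ and data satisfying (4) and (C1)–(C3), with $C=H$ and $\Omega$ a single point $p$, for which the sequence (3) is bounded and does not converge weakly to $p$.*

*Proof. Step 1.* In case (i), put $2c=(\mu-\gamma l_B)\eta$. The operator $\mu B-\gamma V$ is $2c$-strongly monotone, so (1) has a unique solution $p$. We have
$$\langle VX_{j-1}-Vp,u_j\rangle\le\tfrac12l_B\big(\|u_{j-1}\|_B^2+\|u_j\|_B^2\big).$$
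Hence the left side of (8) is at most $-2c\sum_{j=1}^L\|u_j\|^2+\frac12\mu k\|u_0\|^2$. By (6), inequality (8) holds for large $m$. Lemmas 5 and 2(ii) prove (i).

*Step 2.* In case (ii), choose $y,u,v$ with
$$\gamma\langle V(y+u)-Vy,v\rangle>2\mu\|u\|_B\|v\|_B.$$
Let $E$ be a two-dimensional subspace containing $u$ and $v$. By Rademacher's theorem, the map $\xi\mapsto P_EV(y+\xi)$ is differentiable almost everywhere on $E$. At some point $\xi_0$ its derivative $W$ satisfies
$$\gamma\langle Wu,v\rangle>2\mu\|u\|_B\|v\|_B.\tag{18}$$
Indeed, otherwise integration along almost every segment parallel to $u$, followed by continuity, would contradict the choice of $y,u,v$. Put $p=y+\xi_0$.

We claim that there are $N$ and unit vectors $z_0,\dots,z_N\in E$ with
$$z_N=-z_0,\qquad\sum_{i=1}^N\big(\gamma\langle Wz_{i-1},z_i\rangle-\mu\|z_i\|_B^2\big)>0.\tag{19}$$

Suppose first that some unit vector $e\in E$ has $\gamma|\langle We,e\rangle|>\mu\|e\|_B^2$. Take $z_i=\pm e$ with $z_N=-z_0$ and $\langle Wz_{i-1},z_i\rangle=|\langle We,e\rangle|$ for $i<N$. Then (19) holds for large $N$.

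Otherwise, polarization gives $\gamma|\langle Wu,v\rangle+\langle Wv,u\rangle|\le2\mu\|u\|_B\|v\|_B$. By (18), the alternating form $\psi(x,x')=\langle Wx,x'\rangle-\langle Wx',x\rangle$ satisfies $\gamma\psi(u,v)>2\mu\|u\|_B\|v\|_B$. Lemma 4(ii) now gives $\gamma|\psi(u_+,u_-)|>2\mu\|u_+\|_B^2$. After normalization, one of the chains $(u_+,\pm u_-,-u_+)$ satisfies (19).

*Step 3.* Extend the chain by $z_{j+N}=-z_j$, put $L=2N$, and define
$$g(t)=\sum_{j=1}^L\big\langle\gamma V(p+tz_{j-1})-\mu B(p+tz_j),z_j\big\rangle.$$
Since $\sum_{j=1}^Lz_j=0$, we have $g(0)=0$. By (19), $g'(0)>0$. So the continuous function $g$ is positive on some interval $(0,\rho]$.

Let $\pi$ be the projection of $\mathbb R$ onto $[-\rho,\rho]$, and set
$$T_ix=p+\pi\big(\langle x-p,z_{i-1}\rangle\big)z_i.$$
These mappings are nonexpansive, and the formula is $N$-periodic in $i$ because $\pi$ is odd. Each cyclic composition has the form $x\mapsto p-\pi(\langle x-p,z_i\rangle)z_i$. Thus $\Omega=\{p\}$ and (4) holds.

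Take $x_1=p+\frac\rho2z_0$, $\beta_n=0$ and $\alpha_n=(n+n_0)^{-1/2}$. For large $n_0$, induction gives $\|x_n-p\|\le2\rho$. Put $t_n=\langle x_n-p,z_{n-1}\rangle$. With constants independent of $n$ and $n_0$,
$$x_n=p+t_nz_{n-1}+O(\alpha_n),\qquad t_{n+1}=\pi(t_n)+\alpha_n\langle\gamma Vx_n-\mu BT_{[n]}x_n,z_n\rangle.$$

Let $n\equiv1\pmod L$, with $n_0$ large. If $\rho/4\le t_n\le3\rho/4$, then $\pi$ acts as the identity throughout the block, and
$$t_{n+L}=t_n+\alpha_ng(t_n)+O(\alpha_n^2)\ge t_n.$$
If $t_n>3\rho/4$, then $t_{n+L}\ge3\rho/4-O(\alpha_n)\ge\rho/4$. Hence $\langle x_n-p,z_0\rangle\ge\rho/4$ for every $n\equiv1\pmod L$. ∎

**Remark 13.** Neither constant in Theorem 12 can be improved. Take $H=\mathbb R^2$ and $B=I$. For $V=I$ we have $l_B=w_N=1$, so no $\gamma>\mu$ is safe. For $V(s,t)=(0,s)$ we have $l_B=1$ and, by (16), $w_N\le1/2$. So every $\gamma<2\mu$ is safe for every $N$.

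## 5. Numerical Result

We evaluate the thresholds in two planar examples. All values come from exact formulas.

**Example 14.** Let $H=\mathbb R^2$, $B(s,t)=(\kappa s,t)$ with $\kappa\ge1$, and $V(s,t)=(-t,s)$. Then $\eta=l=1$ and $k=\kappa$, and $\mu B-\gamma V$ is strongly monotone for every $\gamma$. We show that
$$w_1=\frac2{\kappa+1},\qquad w_N=\frac1{\sqrt\kappa}\ \ (N\text{ even}),\qquad\lim_{\kappa\to\infty}\sqrt\kappa\,w_N=\sqrt{1-\frac1N}\ \ (N\text{ odd}).\tag{20}$$

The value of $w_1$ follows from (15). Since $\operatorname{Re}\langle Vz,z\rangle=0$, inequalities (16) and (17) give $w_N\le qw_1=1/\sqrt\kappa$. For even $N$, equality is attained by the chain $u_+,u_-,-u_+,-u_-,\dots$ with $u_\pm=(\pm1,\sqrt\kappa)$.

Now let $N$ be odd. Isotropic chains have ratio at most $2/(\kappa+1)$, so they do not affect the limit. Write a real chain of unit vectors as $z_i=(s_i/\sqrt\kappa,t_i)$, extended by $z_{i+N}=\lambda z_i$. Its ratio, multiplied by $\sqrt\kappa$, is
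$$\frac{\sum_{i=1}^Ns_i(t_{i+1}-t_{i-1})}{\sum_{i=1}^N(s_i^2+t_i^2)}.$$
As $\kappa\to\infty$, this tends to zero along any subsequence on which $\sum s_i^2\to\infty$. Otherwise we may assume that the $s_i$ converge and that $t_i\to\pm1$. All limits $s_1,\dots,s_N$ and all signs can occur.

For fixed signs, the maximum over the $s_i$ is $\sqrt{\nu/N}$, where $\nu$ counts the indices $1\le i\le N$ with $t_{i+1}\ne t_{i-1}$. This is the number of sign changes in one period of $t_it_{i-1}$, which is an arbitrary $N$-periodic sequence of signs. Since $N$ is odd, the largest value of $\nu$ is $N-1$. This proves (20).

Thus $w_2=qw_1$, and the factor $\sqrt{1+q^2}$ in Theorem 11 is asymptotically exact as $\kappa\to\infty$. By (20), the loss $1/N$ in that theorem also has the correct order for odd $N$. Table 1 lists some values.

**Table 1.** Upper end of the range of $\gamma/\mu$ in Example 14.

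| $\kappa$ | Theorem 1 | Cyclic, $N$ even | Synchronal, any $N$ |
|---|---|---|---|
| $4$ | less than $1$ | $2$ | $2.5$ |
| $100$ | less than $1$ | $10$ | $50.5$ |
| $10^4$ | less than $1$ | $100$ | $5000.5$ |

**Example 15.** The thresholds can differ even for $B=I$, the setting of [5]. Let $H=\mathbb R^2$ and
$$V=\begin{pmatrix}1&-\sqrt3/2\\ \sqrt3/2&0\end{pmatrix}.$$
Both suprema in (15) equal $1$, so $w_1=1$. The chain $(1,0)$, $(\frac35,\frac45)$, $(-\frac35,\frac45)$, $(-1,0)$ gives
$$w_3\ge\frac{21+32\sqrt3}{75}>1.019.$$
Take $\mu=1$ and $\gamma=0.99$. Under (C1)–(C3), the synchronal algorithm converges for every finite family of nonexpansive mappings with a common fixed point. The cyclic algorithm diverges to infinity for some such parameters, some starting point and some three mappings satisfying (4).
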